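# A Short Proof of the Bias Formula for the Quantile Information Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantile information estimator of Hino and Murata estimates the Shannon information content from weighted data, and their main theorem gives its asymptotic bias. We derive this bias from one deterministic inequality and one beta integral. The idea is to measure a ball by the odds that a datum falls in it, so that a single moment formula gives both the main term and the error bound. The proof needs no Poisson limit, uniform integrability estimate or almost sure convergence. The published statement requires a corrected constant and a tail condition, and the condition used here is necessary as well as sufficient. The argument also extends to weights under which the number of neighbors is random.

*Keywords:* information estimation, nearest neighbors, asymptotic bias, weighted data

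## 1. Introduction

For a probability density function (pdf) $f$ on $\mathbb R^d$, the Shannon information content of an inspection point $z$ is

$$I_f(z)=-\log f(z).$$

Hino & Murata (2013) estimate it from a weighted dataset

$$\mathfrak D_n=\{\mathcal D,\mathcal W\},\qquad \mathcal D=\{x_i\}_{i=1}^n,\qquad \mathcal W=\{w_i\}_{i=1}^n,$$

where the $x_i$ are drawn independently from $f$ and the weights are positive with sum one. Their *Quantile Information Estimator* (QIE) collects the nearest neighbors of $z$ for as long as their total weight is at most $\alpha$. It then compares $\alpha$ with the volume of the ball they occupy.

Their main result, Theorem 2 of that paper, is a formula for the limiting bias when $\alpha n=M$ is fixed. (Their Theorem 1 concerns fixed $\alpha$; it is not used for the bias formula and is not treated here.) The present paper gives a short, complete proof of this formula.

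The statement needs two repairs. First, the published constant $\psi(M)$, where $\psi=\Gamma'/\Gamma$ is the digamma function, must be replaced by $\log M$. Second, for extremely heavy tails the expectation of the QIE is infinite at every sample size. We show that both repairs are unavoidable, and we prove the formula for all remaining densities at almost every $z$ with $f(z)>0$.

Section 2 reviews earlier proofs. Section 3 states the bias formula, section 4 extends it to a random number of neighbors, and section 5 concludes. The whole proof of the main theorem is in Appendix A. Appendix B is needed only for the extension.

## 2. Related Works on the Bias of Nearest Neighbor Estimators

Earlier proofs follow two routes. The first, used by Kozachenko & Leonenko (1987), Goria et al. (2005) and Hino & Murata (2013), takes a Poisson limit of binomial probabilities and integrates the logarithm against the resulting gamma law. Convergence in law does not imply convergence of expectations, and Hino and Murata do not justify this step. Bulinski & Dimitrov (2018, 2019) supply it for a fixed number of neighbors, under a moment condition slightly stronger than a logarithmic one. They prove uniform integrability using the de la Vallée Poussin criterion, local maximal functions and a series of tail integrals. For one neighbor, the step could also be delegated to the moment convergence theorem for extremes of Pickands (1968).

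The second route uses the fact that the probability mass of a nearest neighbor ball has a beta law (Kraskov et al., 2004; Biau & Devroye, 2015). This gives the digamma term exactly and leaves a remainder, which Singh & Póczos (2016) and Berrett et al. (2019) bound under smoothness assumptions.

The closest work, and the simplest argument we know that assumes no smoothness, is that of Devroye & Györfi (2021). They treat the entropy estimator with one neighbor under a logarithmic moment condition. Part of their work serves to integrate over $z$, which we do not need. Even at a single point, however, their method requires a separate probabilistic argument for the remainder. The neighbor distance is shown to tend to zero almost surely, an integrable majorant is obtained from a smaller sample, and dominated convergence is applied.

We follow the second route and remove this separate argument. Once mass is replaced by odds, the remainder is bounded by another value of the beta integral that gives the main term. The same lines then allow a growing number of neighbors and the weakest possible tail condition.

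The ingredients are classical. Bounding a function by a small constant plus a multiple of a test function with known mean is the device behind the theorem of Korovkin (1953). Power tail conditions of the kind we impose on the logarithm of the distance are familiar from the study of moments of order statistics (e.g., Bickel, 1967). Our contribution is to combine them through the odds.

## 3. Bias of the Quantile Information Estimator

### 3.1. The Estimator and the Assumptions

Let $b(z,r)$ be the open Euclidean ball of radius $r$ about $z$. Write $c_dr^d$ for its volume and

$$P(r)=\int_{b(z,r)}f(x)\,\mathrm dx$$

for its mass, which is continuous in $r$. Let $(j)$ be the index of the $j$-th nearest datum to $z$, and put $R_j=\|x_{(j)}-z\|$. Ties have probability zero. The QIE is

$$I_\alpha(z;\mathfrak D_n)=\log\frac{c_dR_{\iota(\alpha)}^d}{\alpha},\qquad \iota(\alpha)=\max\Big\{k:\sum_{j=1}^kw_{(j)}\le\alpha\Big\}. \tag{1}$$

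When $w_{(1)}>\alpha$, the original definition selects no point, and we set $\iota(\alpha)=1$.

Throughout, $\alpha=M/n$ with $M>0$ fixed, and the inspection point satisfies

$$\lim_{r\to0}\frac{P(r)}{c_dr^d}=f(z)\in(0,\infty). \tag{2}$$

Lebesgue's differentiation theorem says that the averages of a locally integrable function over $b(z,r)$ converge to its value at $z$ for almost every $z$ (Stein & Shakarchi, 2005). Hence (2) holds at almost every point where $I_f(z)$ is finite. The original proof uses the same condition.

Our tail condition is that, for some integer $m\ge1$,

$$A:=\sup_{r\ge1}\,(1-P(r))^m\log r<\infty. \tag{3}$$

By Markov's inequality, it holds with $m=1$ whenever $E[\log(1+\|x_1\|)]<\infty$.

### 3.2. The Bias Formula

Hino and Murata treat $\iota(\alpha)$ as a constant in both their statement and their proof. We allow it to grow with $n$ as well.

**Theorem 1.** *Let $\alpha n=M$ and assume (2).*

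*(i) Suppose that (3) holds and that $\iota(\alpha)$ is nonrandom with $\iota(\alpha)/n\to0$. Then*

$$E[I_\alpha(z;\mathfrak D_n)]-I_f(z)=\psi(\iota(\alpha))-\log M+o(1)\qquad(n\to\infty). \tag{4}$$

*Consequently, $I_\alpha(z;\mathfrak D_n)+\log M-\psi(\iota(\alpha))$ is an asymptotically unbiased estimator of $I_f(z)$.*

*(ii) If (3) fails for every $m$, then $E[I_\alpha(z;\mathfrak D_n)]=+\infty$ for every $n$ and every choice of weights.*

See Appendix A for the proof. Case (ii) occurs, for instance, when $1-P(r)=1/\log\log r$ for large $r$.

The published limit is $\psi(\iota(\alpha))-\psi(M)$. The following example shows that it cannot hold for the estimator (1).

**Example 1 (Uniform data).** Let $f$ be uniform on $[-1/2,1/2]$, and take $z=0$, $w_i=1/n$ and $M=1$. Then $\iota(\alpha)=1$, $I_f(z)=0$, and $2R_1$ is the minimum of $n$ independent uniform variables on $[0,1]$. The bias is exactly $\log n-\sum_{j=1}^n1/j$. It tends to $\psi(1)=-0.577\ldots$, whereas the published limit is zero.

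The discrepancy is one of normalization. The radii $r_n(u)$ in Appendix B of Hino & Murata (2013) correspond to the statistic $I_\alpha+\log M-\psi(M)$ rather than to $I_\alpha$. For that statistic, (4) gives exactly the published limit.

## 4. Bias with a Random Number of Neighbors

Unequal weights usually make $\iota(\alpha)$ random. The natural form of (4) is then

$$E[I_\alpha(z;\mathfrak D_n)]-I_f(z)=E[\psi(\iota(\alpha))]-\log M+o(1), \tag{5}$$

which says that the corrected estimator of theorem 1 remains asymptotically unbiased. Hino and Murata discuss independent, Dirichlet and jointly sampled weights, but do not prove (5) for them.

**Theorem 2.** *Let $\alpha n=M$ and assume (2) and (3). Then (5) holds in each of the following cases.*

*(a) $\mathcal W$ is independent of $\mathcal D$, and $\max_iw_i\le B/n$ for a constant $B$.*

*(b) $\mathcal W$ is independent of $\mathcal D$ and has the symmetric Dirichlet law with fixed parameter $\gamma>0$, and (3) holds with $m=1$.*

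*(c) $w_i=v_i/\sum_jv_j$, where the pairs $(x_i,v_i)$ are drawn independently from a pdf $\tilde p$ on $\mathbb R^d\times[v_-,v_+]$ with $0<v_-<v_+<\infty$ and $f(x)=\int\tilde p(x,v)\,\mathrm dv$, and*

$$\int_{b(z,r)}\|\tilde p(x,\cdot)-\tilde p(z,\cdot)\|_{L^1}\,\mathrm dx=o(r^d)\qquad(r\to0). \tag{6}$$

See Appendix B for the proof. Case (a) includes all deterministic or independent weights for which the original QIE is almost surely defined, since that requires $\max_iw_i\le M/n$. Condition (6) holds for almost every $z$: apply Lebesgue's theorem to $x\mapsto\|\tilde p(x,\cdot)-g\|_{L^1}$ for each $g$ in a countable dense subset of $L^1$.

Some restriction on how the weights depend on the data is needed.

**Example 2 (Weights chosen from the distances).** Take $f$ and $z$ as in example 1, with $M=2$. The variable $\ell=\log(R_2/R_1)$ is standard exponential. Use equal weights if $\ell>1$, and otherwise move weight $1/(2n)$ from $x_{(3)}$ to $x_{(1)}$. Then $\iota(\alpha)$ equals $2$ and $1$, respectively, so

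$$I_\alpha-\psi(\iota(\alpha))=\log(2R_1/\alpha)-\psi(1)+(\ell-1)^+.$$

Thus (5) fails by $E[(\ell-1)^+]=1/e$.

## 5. Conclusion

The logarithm of the volume of a ball differs from its log-odds by $I_f(z)$, up to an error controlled by a power of the odds. One beta integral therefore yields the bias of the QIE under the weakest possible tail condition. For a random number of neighbors, theorem 2 gives sufficient conditions only. In particular, it does not cover all jointly sampled weights that are unbounded or arbitrarily close to zero.

## Appendix A. Proof of theorem 1

Almost surely, every $R_k$ lies in the interval $J=\{r>0:P(r)<1\}$. On $J$, define the odds and the remainder by

$$T(r)=\frac{P(r)}{1-P(r)},\qquad h(r)=\log\big(f(z)c_dr^d\big)-\log T(r).$$

The function $T$ is nondecreasing, and it is positive by (2).

*The inequality.* For each $\eta>0$ there is a constant $C$ such that

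$$|h(r)|\le\eta+C\,T(r)^m\qquad\text{for all }r\in J. \tag{A.1}$$

Indeed, (2) gives $\delta\in J$ with $|h|\le\eta$ on $(0,\delta]$. For $r\ge\delta$, condition (3) gives $|\log r|\le|\log\delta|+A(1+T)^m$, because $1/(1-P)=1+T$. In this range $T\ge T(\delta)>0$, so each of $1$, $(1+T)^m$ and $|\log T|$ is at most a constant times $T^m$. This proves (A.1).

*The integral.* Let $1\le k\le n-m$. Since $P$ is the continuous distribution function of $\|x_i-z\|$, the variable $P(R_k)$ is the $k$-th smallest of $n$ independent uniform variables. Its pdf is proportional to $u^{k-1}(1-u)^{n-k}$, so Euler's beta integral gives

$$E[T(R_k)^s]=\frac{\Gamma(k+s)\,\Gamma(n+1-k-s)}{\Gamma(k)\,\Gamma(n+1-k)},\qquad -k<s<n+1-k. \tag{A.2}$$

This is the moment generating function of $\log T(R_k)$. Its derivative at $s=0$ and its value at $s=m$ are

$$E[\log T(R_k)]=\psi(k)-\psi(n+1-k),\qquad E[T(R_k)^m]=\prod_{j=0}^{m-1}\frac{k+j}{n-k-j}.$$

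Now put $r=R_k$ in (A.1), take expectations, and use $\alpha=M/n$:

$$\Big|E\Big[\log\frac{c_dR_k^d}{\alpha}\Big]-I_f(z)-\psi(k)+\log M\Big|\le\eta+C\prod_{j=0}^{m-1}\frac{k+j}{n-k-j}+|\log n-\psi(n+1-k)|. \tag{A.3}$$

For $k=\iota(\alpha)=o(n)$, the last two terms tend to zero, since $\psi(x)-\log x\to0$ as $x\to\infty$. As $\eta$ is arbitrary, (i) follows.

For (ii), we have $E[(\log R_1)^+]\ge(1-P(r))^n\log r$ for all $r\ge1$, and the right side is unbounded in $r$. On the other hand, $E[(\log R_1)^-]\le n\int_0^1P(r)r^{-1}\,\mathrm dr<\infty$ by (2). Since $R_{\iota(\alpha)}\ge R_1$, the expectation of (1) is $+\infty$. ■

## Appendix B. Proof of theorem 2

Write $\iota=\iota(\alpha)$ and $t_k=k/(n-k)$. For $1\le k\le n-m$, each factor of the product in (A.3) is at most $m^2t_k$. The last term of (A.3) is at most $t_k$, because $\log(x-1)\le\psi(x)\le\log x$ for $x>1$. Averaging (A.3) over $k$ therefore proves (5) whenever

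$$\iota\text{ is independent of }(R_1,\dots,R_n),\qquad \iota\le n-m\text{ for large }n,\qquad E[t_\iota^m]\to0. \tag{B.1}$$

*Cases (a) and (b).* The permutation that sorts the data is uniform and independent of the sorted distances. Since $\iota$ depends only on this permutation and on $\mathcal W$, the independence in (B.1) holds.

Let $S_k=\sum_{j\le k}w_{(j)}$. Fix $\theta\in(0,1)$, take $n$ large, and put $k=\lceil\theta n\rceil$. Outside the event $\{S_k\le\alpha\}$ we have $\iota<k$, and so $t_\iota\le\theta/(1-\theta)$. Since $\theta$ is arbitrary, it suffices to show that $\iota\le n-m$ and that this event contributes $o(1)$ to $E[t_\iota^m]$.

In case (a) we may assume $B\ge M$. Then $S_\iota\le B/n$, and the remaining weight requires $n-\iota\ge n/B-1$ points. Thus $\iota\le n-m$ and $t_\iota\le2B$ for large $n$. Given $\mathcal W$, the variable $S_k$ is a sum of $k$ draws without replacement, with mean $k/n$ and variance at most $kB^2/n^2$. By Chebyshev's inequality,

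$$\Pr(S_k\le\alpha)\le\frac{kB^2}{(k-M)^2}\to0.$$

In case (b) we have $m=1$, $\iota\le n-1$ and $t_\iota\le n$. The variable $S_k$ has the beta law with parameters $k\gamma$ and $(n-k)\gamma$, so

$$\Pr(S_k\le\alpha)\le\alpha^2E[S_k^{-2}]=\frac{M^2}{n^2}\cdot\frac{(n\gamma-1)(n\gamma-2)}{(k\gamma-1)(k\gamma-2)}=O(n^{-2}).$$

Hence (B.1) holds in both cases.

*Case (c).* Let $\bar v=n^{-1}\sum_iv_i$. The index $\iota$ is the largest $k$ with $\sum_{j\le k}v_{(j)}\le M\bar v$, or $1$ if there is none. Hence $\iota\le K:=\lceil Mv_+/v_-\rceil$. We compare $\iota$ with an index that is independent of the data.

Put $q_x=\tilde p(x,\cdot)/f(x)$. Independently for each $i$, given $x_i$, couple $v_i$ maximally with a variable $v_i'$ having pdf $q_z$. The $v_i'$ are then independent of each other and of $\mathcal D$, and

$$f(x)\Pr(v_i\ne v_i'\mid x_i=x)=\tfrac12f(x)\|q_x-q_z\|_{L^1}\le\|\tilde p(x,\cdot)-\tilde p(z,\cdot)\|_{L^1}.$$

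Fix $L>0$ and choose $r_n$ with $P(r_n)=L/n$, so that $r_n^d=O(1/n)$ by (2). By (6), the probability that $v_i\ne v_i'$ for some $x_i\in b(z,r_n)$ is at most $n\cdot o(r_n^d)=o(1)$. Also, $\Pr(R_K\ge r_n)\le K/L$ by Markov's inequality, since $E[P(R_K)]=K/(n+1)$. As $L$ is arbitrary, $v_{(j)}=v'_{(j)}$ for all $j\le K$ with probability tending to one.

Let $\kappa$ be the largest $k\le K$ with $\sum_{j\le k}v'_{(j)}\le ME[v_1]$, or $1$ if there is none. These partial sums have continuous laws that do not depend on $n$, and $\bar v\to E[v_1]$ in probability. Therefore $\Pr(\iota\ne\kappa)\to0$. The index $\kappa$ is bounded and independent of $\mathcal D$, so (B.1), and hence (5), holds with $\kappa$ in place of $\iota$.

It remains to pass from $\kappa$ to $\iota$. Both are bounded, so $E[\psi(\iota)-\psi(\kappa)]\to0$. By (A.1),

$$|\log R_\iota^d-\log R_\kappa^d|\le2\eta+2C\,T(R_K)^m+\mathbf 1_{\{\iota\ne\kappa\}}\log\frac{T(R_K)}{T(R_1)}.$$

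The middle term has mean $o(1)$. By (A.2), the last logarithm has bounded mean, and

$$\operatorname{Var}[\log T(R_k)]=\psi'(k)+\psi'(n+1-k)\le2\psi'(1)$$

for every $k$. That logarithm therefore has bounded second moment, and the last term has mean $o(1)$ by the Cauchy–Schwarz inequality. Letting $\eta\to0$ proves (5). ■
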